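# Almost Every Conformity Constraint Can Be Necessary When Prior Knowledge Is Integrated into Direct Learning for Safe Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior knowledge can be integrated into direct data-driven safe control by attaching equality conformity constraints to a matrix zonotope of closed-loop systems. With $T$ samples and $r$ disturbed states, this takes $rT$ scalar constraints. This paper shows that, in the worst case, almost none of them can be saved. We construct systems with $d$ unknown parameters per disturbed state, an interval prior, Gaussian excitation, and experimental disturbances of at most half their bound. The safe set is a polytope spanned by the excitation, and some gain makes it $\lambda$-contractive for all consistent models. With high probability, every constrained matrix zonotope that encloses the closed-loop set of any gain and keeps the safe set invariant has more than $(1-\varepsilon)rT-rd$ constraints, unless it has $\exp(\Omega(\varepsilon^3\lambda^2d/\ln^2(rT)))$ generators. For fixed $\varepsilon$ and $d^{-1/2}\le\lambda\le1/42$, an exponent larger by only logarithmic factors makes $r$ constraints sufficient. The lower bound applies even when the prior and the data separately give matrix zonotopes with no constraints. For a box-shaped safe set, it holds for model enclosures that keep every $\lambda$-contractive gain safe.

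**Index Terms:** Safe control, data-driven control, prior knowledge, constrained zonotope, order reduction, lower bounds.

## I. Introduction

Direct data-driven control expresses the closed-loop system through measured trajectories and searches over that expression for a controller [1]. Under bounded disturbances, the data determine a set of systems, and safety must hold for all of them [2]. Constrained matrix zonotopes describe such sets exactly [3], [4].

Modares, Kiumarsi and Modares [5] use this description to bring prior knowledge into direct learning; see also [6]. They keep only the disturbance sequences that some model in the prior explains. This adds one equality *conformity constraint* per sample and disturbed state. These constraints are then carried into the linear programs that design the controller.

A natural way to improve this approach is order reduction, which replaces the exact set by a larger one with fewer constraints. Reduction procedures for constrained zonotopes are given in [7], [8], and there are reasons to expect large savings. A zonotope can be approximated with a number of generators nearly linear in its dimension [9]. In fixed dimension, a random polytope with $T$ vertices on a sphere has an exact lifted description of size $O(\sqrt T)$ [10]. Moreover, one constraint describes any polytope if enough generators are allowed.

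The closest negative result known to us is due to Litvak, Rudelson and Tomczak-Jaegermann [11]. Their proof shows that certain random polytopes with about $T$ vertices in $\mathbb R^d$ need roughly $\sqrt{Td/\ln T}$ inequalities in any lifted approximation within a factor of order $\sqrt{d/\ln(T/d)}$. That argument counts the parameters of the approximating set. It gives no restriction on the number of equalities once more than $T$ generators are allowed.

This paper bounds the number of equalities, with the optimal leading constant, while allowing nearly exponentially many generators. The results concern the random instances of Section II, which have $r$ disturbed states with $d$ unknown parameters each.

1. Approximating a random polytope defined by $rT$ measurements within a factor $\rho$ takes more than $(1-\varepsilon)rT-rd$ constraints and more than $(1-\varepsilon)rT$ generators. This holds whenever the number $s$ of generators satisfies $\rho^2\ln s\lesssim\varepsilon^3d/\ln^2(rT)$ (Theorem 1).
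2. For a constrained-zonotope safe set, a smaller enclosure within this generator budget, with $\rho$ of order $1/\lambda$, makes safe design infeasible for every gain. The exact set admits contraction factor $\lambda$ (Theorem 2). For the unit box, a smaller model enclosure loses some $\lambda$-contractive gain (Theorem 3).
3. For $\lambda\le1/42$, a result of Barvinok [12] gives an enclosure with only $r$ constraints. For fixed $\varepsilon$ and $\lambda\ge d^{-1/2}$, it shows that the generator budget is sharp up to logarithmic factors in the exponent (Theorem 4).

The proof turns an arbitrary enclosure into a matrix factorization whose rank is controlled by the number of constraints. It uses four known tools:

- the level-one inequality [13], whose relatives were applied to polyhedral approximation in [14];
- greedy row removal [15];
- Maurey's empirical method [16];
- a union bound for random polytopes in the manner of Gluskin [17].

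**Notations and Definitions.** The Euclidean, $\ell_1$, maximum and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$. The $i$-th unit vector is $e_i$. For a set $\mathcal N$ of matrices, $\mathcal NH=\{\theta H:\theta\in\mathcal N\}$.

**Definition 1 (Constrained matrix zonotope)** [3], [7]. A constrained matrix zonotope with $s$ generators and $q$ constraints is a set
$$
\Big\{C+\sum_{i=1}^s\zeta_iG_i:\ \|\zeta\|_\infty\le1,\ A_c\zeta=b_c\Big\},\qquad A_c\in\mathbb R^{q\times s}.
$$
Constraints are always counted as scalar equations. The set is a *matrix zonotope* if $q=0$, and a *constrained zonotope* if its elements are vectors.

An affine image of such a set has a description with the same $s$ and $q$. A convex hull of $s$ points needs one constraint, since
$$
\operatorname{conv}\{g_1,\dots,g_s\}=\Big\{\sum_i\tfrac{1+\zeta_i}{2}\,g_i:\ \|\zeta\|_\infty\le1,\ \sum_i\zeta_i=2-s\Big\}.\tag{1}
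$$

**Lemma 1** [12, Theorem 1.1]. Let $d,k$ be positive integers, and let $\tau>1$ satisfy
$$
\big(\tau-\sqrt{\tau^2-1}\big)^k+\big(\tau+\sqrt{\tau^2-1}\big)^k\ge6\binom{d+k}{k}^{1/2}.
$$
For every origin-symmetric convex body $\mathcal C\subset\mathbb R^d$, there is a symmetric polytope $\mathcal Q$ with at most $8\binom{d+k}{k}$ vertices such that $\mathcal Q\subseteq\mathcal C\subseteq\tau\mathcal Q$. ∎

## II. Problem Formulation

The systems under study have the form
$$
x(t+1)=A^*x(t)+B^*u(t)+w(t),\tag{2}
$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $w(t)\in\mathcal Z_w$. The model $\theta^*=[A^*\ B^*]$ lies in a known set $\mathcal M_{prior}$. An experiment provides
$$
X_0=[x(0)\cdots x(T-1)],\quad X_1=[x(1)\cdots x(T)],\quad U_0=[u(0)\cdots u(T-1)].
$$
Let $D_0=[X_0;U_0]$, where the semicolon denotes vertical stacking. Let $\mathcal M_w$ be the set of $n\times T$ matrices with columns in $\mathcal Z_w$. The consistent models, and their closed-loop matrices under $u=Kx$, are
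$$
\Sigma=\{\theta\in\mathcal M_{prior}:X_1-\theta D_0\in\mathcal M_w\},\qquad\Sigma^K=\Sigma\,[I;K].
$$
If $D_0G_K=[I;K]$, then
$$
\Sigma^K=\{(X_1-W)G_K:\ W\in\mathcal M_w,\ \theta\in\mathcal M_{prior},\ X_1=\theta D_0+W\}.\tag{3}
$$
This is the representation behind [5, Theorem 1]. The entries of $X_1=\theta D_0+W$ are the conformity constraints.

**Definition 2 (Contractive and safe sets of matrices).** Let the safe set $\mathcal S$ be convex and symmetric about the origin. A set $\mathcal M$ of $n\times n$ matrices is *$\lambda$-contractive* if $A_Kx+w\in\lambda\mathcal S$ for all $A_K\in\mathcal M$, $x\in\mathcal S$ and $w\in\mathcal Z_w$. It is *safe* if this holds with $\lambda=1$, that is, if $\mathcal S$ is robustly invariant.

Our instances consist of $r$ scalar channels
$$
p_j(t+1)=a_j^{*\top}z_j(t)+v_j(t)+w_j(t),\qquad|w_j(t)|\le b,\qquad j=1,\dots,r.\tag{4}
$$
Here $z_j(t)\in\mathbb R^d$, $v_j$ is an input, and $a^*=(a_1^*,\dots,a_r^*)\in\mathbb R^{rd}$ is unknown. We embed (4) in (2) in two ways, one for each type of safe set in [5].

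*Case 1 (constrained-zonotope safe set).* The state is $x=(z,p)$, the input is $u=(u_z,v)$, and $z(t+1)=u_z(t)$. Thus $n=m=r(d+1)$, $B^*=I$ and $\mathcal Z_w=\{0\}\times[-b,b]^r$. The safe set is
$$
\mathcal S=\mathcal S_1\times\dots\times\mathcal S_r\times[-1,1]^r,\qquad\mathcal S_j=\operatorname{conv}\{\pm z_j(t):0\le t<T\}.
$$
The experiment therefore visits every vertex of each $\mathcal S_j$, up to sign. By (1), $\mathcal S$ is a constrained zonotope with $r$ constraints.

*Case 2 (polytopic safe set).* The state is $x=p$ and the input is $u=(z,v)$. Thus $n=r$, $m=n(d+1)$, $A^*=0$ and $\mathcal Z_w=[-b,b]^n$. The safe set is $\mathcal S=[-1,1]^n$.

Both systems are controllable, because $B^*$ has full row rank.

**Assumption 1.** The prior fixes every entry of the model except the parameter vector $a$, for which it states $\|a\|_\infty\le1$. The true value satisfies $\|a^*\|_\infty\le1/2$.

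**Assumption 2.** The disturbance bound is $b=\lambda/3$, where $\lambda\in(0,1)$. The disturbances during the experiment form a fixed sequence with $|w_j(t)|\le b/2$.

**Assumption 3.** The entries of $x(0),u(0),\dots,u(T-1)$ are independent standard Gaussian variables, and $T\ge n+m$.

In both cases, (3) has $rT+rd$ generators and $rT$ nontrivial constraints. In Case 1, the equations for the $z$-states hold identically and are not counted.

**Problem 1: Reduction of conformity constraints.** Determine how few constraints an enclosure of $\Sigma^K$ or $\Sigma$ with $s$ generators can have while still certifying safety. The generators and constraints of the enclosure may be chosen freely and need not come from (3).

## III. Lower Bound for Representations of Data and Prior Knowledge

Put
$$
N=rT,\qquad\Lambda=\ln(24N).
$$
For $\alpha=(j,t)$ with $0\le t<T$, let $y_\alpha\in\mathbb R^{rd}$ equal $z_j(t)$ in block $j$ and zero elsewhere. Let $Y\in\mathbb R^{rd\times N}$ have these columns. In both cases, $Y$ is block diagonal, with $r$ independent standard Gaussian blocks of size $d\times T$. For $\beta>0$, define
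$$
\mathcal P_\beta=\{\Delta\in\mathbb R^{rd}:\ \|\Delta\|_\infty\le1,\ \|Y^\top\Delta\|_\infty\le\beta\}.
$$
Let $\mathcal A$ be the set of parameter vectors $a$ of the models in $\Sigma$.

**Lemma 2.** Under Assumptions 1–3,
$$
\tfrac b2\mathcal P_1\subseteq\tfrac12\mathcal P_b\subseteq\mathcal A-a^*\subseteq\tfrac32\mathcal P_b.\tag{5}
$$
Almost surely, $D_0$ has full row rank, so (3) is available for every gain. If $T=n+m$, then almost surely $\Sigma$ is the intersection of two matrix zonotopes, one given by the prior and one by the data.

*Proof:* A vector $a$ lies in $\mathcal A$ exactly when $\|a\|_\infty\le1$ and $|w_j(t)-y_\alpha^\top(a-a^*)|\le b$ for all $\alpha=(j,t)$. The triangle inequality gives the last two inclusions in (5). The first follows from $b\le1$.

Since part of the input enters (2) through the identity, the Gaussian variables correspond by an affine bijection to $x(0),\dots,x(T)$, together with $z(0),\dots,z(T-1)$ in Case 2. Invertible row operations turn column $t$ of $D_0$ into $(x(t),\,x(t+1)-w(t))$, followed by $z(t)$ in Case 2.

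The determinant of the first $n+m$ columns is a polynomial in these variables. Its homogeneous part of degree $n+m$ is obtained by setting $w=0$. Take $x(2i-1)=e_i$ for $i\le n$ and all other states zero. In Case 2, also take $z(t)=0$ for $t<2n$, and let the next $rd$ values of $z(t)$ be the unit vectors. The result is a permutation matrix. Hence the polynomial is nonzero, and it vanishes with probability zero.

For $T=n+m$, the models consistent with the data alone form the matrix zonotope $(X_1-\mathcal M_w)D_0^{-1}$. The prior is an interval matrix, which is also a matrix zonotope. ∎

The next lemma converts an enclosure into a factorization of $Y$. The number of constraints bounds the rank, while the number of generators enters the norm bound only through its logarithm.

**Lemma 3.** Suppose that $\|y_\alpha\|_2^2\le4d$ for all $\alpha$, and let $\rho\ge1$. Let $\mathcal Z$ be a constrained zonotope with $s$ generators and $q$ constraints such that
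$$
\mathcal P_1\subseteq\mathcal Z\subseteq\{\Delta:\|Y^\top\Delta\|_\infty\le\rho\}.\tag{6}
$$
Then $Y=V\Phi$ for some $\Phi\in\mathbb R^{s\times N}$ with $\operatorname{rank}\Phi\le\min\{s,q+rd\}$. Every column of $\Phi$ has $\ell_1$ norm at most one, and every column $V_i$ of $V$ satisfies
$$
\|V_i\|_2^2\le R:=2^{12}\rho^2d\,\Lambda\ln(2s).
$$

*Proof:* Write $\mathcal Z=\{c+G\zeta:\zeta\in\mathcal B\}$, where $\mathcal B=\{\zeta\in[-1,1]^s:A_c\zeta=b_c\}$.

*Step 1: A random point of $\mathcal P_1$.* Let $\xi$ be uniform on $\{-1,1\}^{rd}$. Put $\sigma=(8d\Lambda)^{-1/2}\le1$, and let $E$ be the event $\sigma\xi\in\mathcal P_1$. Hoeffding's inequality gives
$$
\Pr(E^c)\le2N\exp\big(-1/(8\sigma^2d)\big)=1/12.
$$
For a unit vector $h$, we have $\mathbb E(h^\top\xi)^4\le3$. By the Cauchy–Schwarz inequality, $\mathbb E[\mathbf 1_{E^c}(h^\top\xi)^2]\le1/2$. Therefore
$$
J:=\mathbb E[\mathbf 1_E\,\xi\xi^\top]\succeq I/2.
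$$
The point $\sigma\mathbf 1_E\,\xi$ always lies in $\mathcal P_1$. For each $\xi$, choose $\zeta(\xi)\in\mathcal B$ with $c+G\zeta(\xi)=\sigma\mathbf 1_E\,\xi$.

*Step 2: A reference point.* In the finite family $\{\zeta(\xi)\}$, let $\zeta^{i,+}$ and $\zeta^{i,-}$ have the largest and smallest $i$-th coordinate. Define the convex combination
$$
\zeta^\circ=\tfrac12\mathbb E\,\zeta(\xi)+\frac1{4s}\sum_{i=1}^s(\zeta^{i,+}+\zeta^{i,-}).
$$
Then $\zeta^\circ\in\mathcal B$ and $c+G\zeta^\circ\in\mathcal P_1$.

Choose $\eta_i\in\{-1,1\}$ with $\eta_i\zeta_i^\circ=|\zeta_i^\circ|$. Put $\delta_i=1-|\zeta_i^\circ|$ and $f_i(\xi)=1-\eta_i\zeta_i(\xi)\ge0$. The definition of $\zeta^\circ$ gives $\delta_i\ge\frac12\mathbb Ef_i+\frac1{4s}\max f_i$, so
$$
\mathbb Ef_i\le2\delta_i,\qquad\max f_i\le4s\delta_i.
$$

Let $\kappa=\sqrt{2\ln(2s)}\ge1$. For a unit vector $h$, integrating Hoeffding's bound gives $\mathbb E(h^\top\xi-\kappa)_+\le e^{-\kappa^2/2}/\kappa=1/(2s\kappa)$. Hence
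$$
\mathbb E[f_i\,h^\top\xi]\le\kappa\,\mathbb Ef_i+(\max f_i)\,\mathbb E(h^\top\xi-\kappa)_+\le2\kappa\delta_i+2\delta_i/\kappa\le4\kappa\delta_i.
$$
The vector $L_i:=\mathbb E[\zeta_i(\xi)\,\xi]=-\eta_i\mathbb E[f_i\,\xi]$ thus satisfies
$$
\|L_i\|_2\le4\kappa\delta_i.\tag{7}
$$

*Step 3: Duality.* By (6) and $c+G\zeta^\circ\in\mathcal P_1$,
$$
\max_{\zeta\in\mathcal B}\ y_\alpha^\top G(\zeta-\zeta^\circ)\le\rho+1\le2\rho.
$$
Dualize the equations $A_c(\zeta-\zeta^\circ)=0$. Linear programming duality gives $\mu_\alpha\in\mathbb R^q$ such that $\varphi_\alpha=G^\top y_\alpha+A_c^\top\mu_\alpha$ satisfies
$$
2\rho\ge\max_{\|\zeta\|_\infty\le1}\varphi_\alpha^\top(\zeta-\zeta^\circ)=\sum_i\big(|\varphi_{\alpha,i}|-\varphi_{\alpha,i}\zeta_i^\circ\big)\ge\sum_i\delta_i|\varphi_{\alpha,i}|.\tag{8}
$$
The difference $\varphi_\alpha^\top\zeta(\xi)-\sigma\mathbf 1_E\,y_\alpha^\top\xi$ equals $\mu_\alpha^\top b_c-y_\alpha^\top c$, which does not depend on $\xi$. Multiplying by $\xi$ and taking expectations gives
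$$
\sum_i\varphi_{\alpha,i}L_i=\sigma Jy_\alpha.\tag{9}
$$

*Step 4: The factors.* Set
$$
\Phi_{i\alpha}=\frac{\delta_i\varphi_{\alpha,i}}{2\rho},\qquad V_i=\frac{2\rho}{\sigma\delta_i}J^{-1}L_i.
$$
If $\delta_i=0$, then $L_i=0$ by (7), and we take $V_i=0$. Equation (9) gives $Y=V\Phi$, and (8) bounds the columns of $\Phi$. By (7), $\|V_i\|_2\le16\rho\kappa/\sigma=\sqrt R$.

Finally, $\Phi$ has $s$ rows and is a row rescaling of $G^\top Y+A_c^\top[\mu_\alpha]_\alpha$. The two summands have ranks at most $rd$ and $q$. ∎

The matrix $\Phi$ may have too many rows for a counting argument. The next lemma reduces their number without increasing the rank.

**Lemma 4.** Given the factorization of Lemma 3, there is a factorization $Y=\bar VF$ with $F\in\mathbb R^{2N\times N}$ such that $\operatorname{rank}F\le\operatorname{rank}\Phi$, every row of $F$ has $\ell_1$ norm at most one, and $\|\bar V\|_F^2\le2RN$.

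*Proof:* Let $\omega_i$ be the $\ell_1$ norm of row $i$ of $\Phi$, so that $\sum_i\omega_i\le N$. Discard zero rows. Replace row $i$ by $n_i=\lceil s\omega_i\rceil$ copies of that row divided by $\omega_i$, and pair each copy with the column $\omega_iV_i/n_i$. This gives $Y=\bar VF$, where $F$ has $\nu_0\le sN+s\le2sN$ rows and
$$
\|\bar V\|_F^2\le\sum_i\omega_i^2R/n_i\le RN/s.
$$
If $\nu_0\le2N$, pad with zeros and stop. Otherwise, remove rows one at a time as follows.

Suppose that $F$ has $\nu>2N$ rows. Let $\Pi$ be the orthogonal projector onto $\ker F^\top$. Then $\Pi F=0$ and $\operatorname{tr}\Pi\ge\nu-N$. Replacing $\bar V$ by $\bar V(I-\Pi)$ preserves the product and does not increase the norm, so we may assume $\bar V\Pi=0$.

By averaging, some $i$ with $\Pi_{ii}>0$ satisfies $\|\bar V_i\|_2^2/\Pi_{ii}\le\|\bar V\|_F^2/(\nu-N)$. The matrix
$$
V'=\bar V-\bar V_i\,e_i^\top\Pi/\Pi_{ii}
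$$
has zero $i$-th column and satisfies $V'F=Y$. Since $\bar V\Pi=0$,
$$
\|V'\|_F^2=\|\bar V\|_F^2+\frac{\|\bar V_i\|_2^2}{\Pi_{ii}}\le\frac{\nu-N+1}{\nu-N}\|\bar V\|_F^2.
$$
Delete column $i$ of $V'$ and row $i$ of $F$.

Continuing until $2N$ rows remain multiplies the squared norm by at most $(\nu_0-N+1)/(N+1)\le2s$. Every remaining row is a multiple of a row of $\Phi$, which gives the rank bound. ∎

A Gaussian $Y$ is unlikely to have such a factorization of deficient rank.

**Lemma 5.** Let $\varepsilon\in(0,1)$ and $\varepsilon d\ge128\Lambda$. With probability at least $1-e^{-\varepsilon dN/64}$, the following holds. If $Y=\bar VF$, where $F\in\mathbb R^{2N\times N}$ has rows of $\ell_1$ norm at most one and $\operatorname{rank}F\le(1-\varepsilon)N$, then
$$
\|\bar V\|_F^2>2^{-15}\varepsilon^3d^2N/\Lambda.
$$

*Proof:* Put $k=\lfloor\varepsilon d/(128\Lambda)\rfloor\ge\varepsilon d/(256\Lambda)$ and $l=\lceil\varepsilon N/2\rceil$.

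*Step 1: A finite family of projectors.* Let $\mathcal F$ be the set of $2N\times N$ matrices in which each row is an average of $k$ vectors from $\{0,\pm e_1,\dots,\pm e_N\}$. Then
$$
|\mathcal F|\le(2N+1)^{2Nk}\le e^{\varepsilon dN/64}.
$$
For each $\hat F\in\mathcal F$, fix orthonormal eigenvectors for the $l$ smallest eigenvalues of $\hat F^\top\hat F$. Let $\Pi_{\hat F}$ project onto their span. These projectors do not depend on $Y$.

For a fixed orthogonal projector $\Pi$ of rank $l$, the variable $\|Y\Pi\|_F^2$ is distributed as $\sum_i\gamma_ig_i^2$, with independent standard Gaussians $g_i$. The weights $\gamma_i$ are the eigenvalues of the $r$ diagonal $T\times T$ blocks of $\Pi$, each repeated $d$ times. They lie in $[0,1]$ and sum to $dl$. Since
$$
\mathbb Ee^{-\gamma_ig_i^2/4}=(1+\gamma_i/2)^{-1/2}\le e^{-3\gamma_i/16},
$$
Markov's inequality gives $\Pr(\|Y\Pi\|_F^2\le dl/2)\le e^{-dl/16}\le e^{-\varepsilon dN/32}$. By a union bound, with the stated probability,
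$$
\|Y\Pi_{\hat F}\|_F^2>\varepsilon dN/4\qquad\text{for all }\hat F\in\mathcal F.\tag{10}
$$

*Step 2: Rounding.* Fix $Y$ satisfying (10), and let $\bar V,F$ be as in the statement. Each row of $F$ is the mean of a distribution on $\{0,\pm e_1,\dots,\pm e_N\}$. Replace it by the average of $k$ independent samples, independently for each row. The resulting $\hat F\in\mathcal F$ has independent, centered row errors, each with second moment at most $1/k$. Hence
$$
\mathbb E\|\hat F-F\|_F^2\le2N/k,\qquad\mathbb E\|\bar V(\hat F-F)\|_F^2\le\|\bar V\|_F^2/k.
$$
Dividing each error by its bound and adding shows that some $\hat F\in\mathcal F$ satisfies both
$$
\|\hat F-F\|_F^2\le4N/k,\qquad\|\bar V(\hat F-F)\|_F^2\le2\|\bar V\|_F^2/k.\tag{11}
$$

*Step 3: Using the rank.* Let $l'=\dim\ker F\ge\varepsilon N$, so that $l'\ge l$. On this kernel, $\hat F$ agrees with $\hat F-F$. By the variational characterization of eigenvalue sums and (11), the $l'$ smallest eigenvalues of $\hat F^\top\hat F$ sum to at most $4N/k$.

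Since $l'-l+1\ge\varepsilon N/2$, the $l$-th smallest eigenvalue is at most $8/(\varepsilon k)$. Thus $\hat F\Pi_{\hat F}$ has spectral norm at most $\sqrt{8/(\varepsilon k)}$, and
$$
\|Y\Pi_{\hat F}\|_F\le\|\bar V\hat F\Pi_{\hat F}\|_F+\|\bar V(F-\hat F)\|_F\le\|\bar V\|_F\sqrt{18/(\varepsilon k)}.
$$
Comparing with (10) gives $\|\bar V\|_F^2>\varepsilon^2kdN/72\ge2^{-15}\varepsilon^3d^2N/\Lambda$. ∎

**Theorem 1.** Let Assumption 3 hold, let $\varepsilon\in(0,1)$, and suppose that $\varepsilon d\ge128\Lambda$. With probability at least $1-2e^{-d/4}$, the following holds simultaneously for all $\rho\ge1$. If a constrained zonotope with $s$ generators and $q$ constraints satisfies (6) and
$$
\rho^2\ln(2s)\le2^{-28}\,\varepsilon^3d/\Lambda^2,\tag{12}
$$
then
$$
q>(1-\varepsilon)rT-rd\qquad\text{and}\qquad s>(1-\varepsilon)rT.\tag{13}
$$
In particular, (12) implies (13) whenever $\mathcal P_1\subseteq\mathcal Z\subseteq\rho\mathcal P_1$.

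*Proof:* The Chernoff bound for the chi-squared distribution gives $\Pr(\|y_\alpha\|_2^2>4d)\le e^{-d/2}$. The norm hypothesis of Lemma 3 and the conclusion of Lemma 5 therefore both hold, except with probability at most
$$
Ne^{-d/2}+e^{-\varepsilon dN/64}\le2e^{-d/4}.
$$
Here we used $\ln N\le d/128$ and $N\ge d\ge128/\varepsilon$.

Suppose that (13) fails, so that $\min\{s,q+rd\}\le(1-\varepsilon)N$. Lemmas 3 and 4 then give a factorization of the type in Lemma 5. By (12), it satisfies
$$
\|\bar V\|_F^2\le2^{13}\rho^2dN\Lambda\ln(2s)\le2^{-15}\varepsilon^3d^2N/\Lambda.
$$
This contradicts Lemma 5. ∎

**Remark 1.** The enclosure in Theorem 1 may depend arbitrarily on the data. The bound therefore covers dropping samples, aggregating or eliminating constraints, and introducing new generators, regardless of the computation spent. If $T\ge d/\varepsilon$, then (13) gives $q>(1-2\varepsilon)rT$, while the exact representation (3) has $q=rT$.

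## IV. Limits of Robust Safe Control Design with Reduced Representations

We now apply Theorem 1 to the two types of safe set. In both cases, the generator budget is
$$
\ln(2s)\le2^{-36}\,\varepsilon^3\lambda^2d/\Lambda^2.\tag{14}
$$
This implies (12) for $\rho=12/\lambda$.

**Theorem 2.** Consider Case 1 under Assumptions 1–3, with $\varepsilon\in(0,1)$ and $\varepsilon d\ge128\Lambda$.

1. For $K=-A^*$, the exact set $\Sigma^K$ is $\lambda$-contractive.
2. With probability at least $1-2e^{-d/4}$, the following holds for all gains $K$. Every safe constrained matrix zonotope $\mathcal M\supseteq\Sigma^K$ whose number of generators obeys (14) satisfies (13).

*Proof:* Under $K=-A^*$, the model with parameter $a\in\mathcal A$ has next state
$$
z^+=0,\qquad p_j^+=(a_j-a_j^*)^\top z_j+w_j.
$$
By (5), $|(a_j-a_j^*)^\top z_j|\le3b/2$ at the points $\pm z_j(t)$, and hence on $\mathcal S_j$. Thus $|p_j^+|\le5b/2\le\lambda$, which proves the first claim.

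For the second claim, work on the event of Theorem 1. For an $n\times n$ matrix $A_K$, let $\pi(A_K)\in\mathbb R^{rd}$ stack, over $j$, the entries in row $p_j$ and columns $z_j$. Define
$$
\mathcal Z=\tfrac2b\big(\pi(\mathcal M)-\pi(A^*+K)\big).
$$
This is a constrained zonotope with the same $s$ and $q$ as $\mathcal M$. It contains $\frac2b(\mathcal A-a^*)$, and hence contains $\mathcal P_1$ by (5).

For $\alpha=(j,t)$, the state $(z,p)=(y_\alpha,0)$ belongs to $\mathcal S$. With zero disturbance, its successor has $p_j^+=y_\alpha^\top\pi(A_K)$. Safety therefore gives $|y_\alpha^\top\pi(A_K)|\le1$ for all $A_K\in\mathcal M$, including $A^*+K$. Consequently, $\mathcal Z$ satisfies (6) with $\rho=4/b=12/\lambda$, and Theorem 1 applies. ∎

**Remark 2.** Theorem 2 concerns the safety of the enclosure itself. A reduced enclosure that obeys (14) and violates (13) contains a matrix under which the state can leave $\mathcal S$. No sound set-inclusion test can then succeed, even an exact one, and even if the reduction is tailored to the gain.

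For the unit box, we consider reductions of the model set that are made before the gain is chosen. Here $r=n$, so all $nT$ conformity constraints are nontrivial.

**Theorem 3.** Consider Case 2 under Assumptions 1–3, with $\varepsilon\in(0,1)$ and $\varepsilon d\ge128\Lambda$. With probability at least $1-2e^{-d/4}$, the following holds. Let $\mathcal N\supseteq\Sigma$ be a constrained matrix zonotope whose number of generators obeys (14). If $\mathcal N[I;K]$ is safe whenever $\Sigma^K$ is $\lambda$-contractive, then $\mathcal N$ has more than $(1-\varepsilon)nT-nd$ constraints and more than $(1-\varepsilon)nT$ generators.

*Proof:* For $y\in\mathbb R^d$, let $u_j[y]$ be the input with $z_j=y$, $v_j=-a_j^{*\top}y$ and all other entries zero. For $\theta=[A\ B]$, define the linear map $\pi=(\pi_1,\dots,\pi_n)$ by
$$
\pi_j(\theta)^\top y=e_j^\top Bu_j[y]\qquad\text{for all }y\in\mathbb R^d.
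$$
A model in $\Sigma$ with parameter $a$ has $A=0$ and $Bu_j[y]=e_j(a_j-a_j^*)^\top y$. Hence $\pi(\Sigma)=\mathcal A-a^*$.

For $\alpha=(j,t)$, consider the two gains $K=\pm u_j[z_j(t)]\,e_1^\top$. By (5), every successor of a state in $\mathcal S$ under $\Sigma^K$ has maximum norm at most $3b/2+b\le\lambda$. Both sets $\mathcal N[I;K]$ are therefore safe.

Taking $x=e_1$ and $w=0$ gives $|A_{j1}\pm y_\alpha^\top\pi(\theta)|\le1$ for every $\theta\in\mathcal N$. It follows that $|y_\alpha^\top\pi(\theta)|\le1$. Thus $\frac2b\pi(\mathcal N)$ satisfies (6) with $\rho=12/\lambda$, and Theorem 1 applies. ∎

The restriction on the number of generators cannot be removed.

**Theorem 4.** Consider either case under Assumptions 1–3. Let $\lambda\le1/42$ and $k=\lceil(42\lambda)^2d\rceil$. There is a constrained matrix zonotope $\mathcal N\supseteq\Sigma$ with $r$ constraints and at most $8r\lambda^{-2k}$ generators such that $\mathcal N[I;K]$ is safe whenever $\Sigma^K$ is $\lambda$-contractive.

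*Proof:* Since $1\le k\le d$,
$$
\binom{d+k}{k}\le(2ed/k)^k\le\lambda^{-2k}.
$$
Put $\tau=14\sqrt{d/k}$. Then $3\tau\lambda\le1$. Since $14\ge6\sqrt{2e}$, the hypothesis of Lemma 1 holds.

The set $\mathcal P_b$ is a product of $r$ symmetric convex bodies in $\mathbb R^d$. Applying Lemma 1 to each factor gives a product of polytopes $\mathcal Q$ with $\mathcal Q\subseteq\mathcal P_b\subseteq\tau\mathcal Q$. Let $\mathcal N$ consist of the models with the known structure and with $a\in a^*+\frac32\tau\mathcal Q$. It contains $\Sigma$ by (5), and it has the stated size by (1).

By (5), every $\theta\in\mathcal N$ can be written as $\theta^*+3\tau H$ with $\theta^*\pm H\in\Sigma$. Suppose that $\Sigma^K$ is $\lambda$-contractive. For $x\in\mathcal S$ and $w\in\mathcal Z_w$, the points $x_\pm=(\theta^*\pm H)[I;K]x+w$ lie in $\lambda\mathcal S$. Since $\mathcal S$ is convex and symmetric,
$$
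\theta[I;K]x+w=\tfrac{3\tau+1}2\,x_+-\tfrac{3\tau-1}2\,x_-\in3\tau\lambda\,\mathcal S\subseteq\mathcal S.\qquad∎
$$

**Remark 3.** Fix $\varepsilon$, and let $d^{-1/2}\le\lambda\le1/42$ and $T\ge d/\varepsilon$. More than $(1-2\varepsilon)rT$ constraints are needed while $\ln s$ is below a constant multiple of $\lambda^2d/\ln^2(rT)$. Only $r$ constraints are needed once $\ln s$ reaches a constant multiple of $\lambda^2d\ln(1/\lambda)+\ln r$. The trade-off between these two counts is thus confined to a range of $\ln s$ whose endpoints differ by logarithmic factors.

**Remark 4.** The lower bounds are asymptotic, and their constants are too small to constrain low-dimensional designs. They use the margin in Assumption 2 and do not cover experiments whose disturbances approach the bound $b$. They limit set representations and do not assert that safe design is computationally hard.

## V. Examples

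Both examples take $T=n+m$. By Lemma 2, neither the prior nor the data alone needs any constraint, so the entire cost comes from integrating them. The lower bounds hold with probability tending to one.

*Example 1 (constrained-zonotope safe set).* In Case 1, fix $\varepsilon\in(0,1/2)$, take $r=\lceil1/\varepsilon\rceil$, and let $d$ grow. Then $d=\Theta(n)$ and $T=2n\ge d/\varepsilon$. For fixed $\lambda$, Theorem 2 shows that saving a fraction $2\varepsilon$ of the constraints while keeping safe design feasible requires $\exp(\Omega(n/\ln^2n))$ generators.

Now restrict the enclosure to at most $n^C$ generators, for a fixed $C$. Condition (14) then permits $\lambda=O(n^{-1/2}\ln^{3/2}n)$. The exact set contracts the safe set by this factor in one step, yet no enclosure with at most $(1-2\varepsilon)rT$ constraints is safe. For $\lambda=1/(42\sqrt d)$, in contrast, Theorem 4 gives a safe enclosure with $r$ constraints and $O(n)$ generators. On this family, the contraction margin needed for polynomial-size constraint reduction is therefore $\sqrt n$, up to a factor $O(\ln^{3/2}n)$.

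*Example 2 (unit box).* In Case 2, take $d=r=n$ and fix $\lambda$. The set $\Sigma$ has dimension $n^2$, and (3) uses $nT=n^3+2n^2$ constraints. Apply Theorem 3 with $\varepsilon=n^{-1/4}$. Every model enclosure with polynomially many generators that keeps all $\lambda$-contractive gains safe needs $(1-o(1))\,nT$ constraints.

## VI. Conclusion

On the Gaussian instances constructed here, the conformity-constraint representation of [5] is asymptotically optimal in its numbers of constraints and generators when $T/d$ is large. This holds among all constrained matrix zonotopes within the generator budget (14), even though they need only preserve invariance where the exact set gives $\lambda$-contractivity. For fixed $\varepsilon$ and $d^{-1/2}\le\lambda\le1/42$, that budget is sharp up to logarithmic factors in the exponent. We leave open the removal of those factors.
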